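# Pruning Low-Rank Layers via Coresets and Convex Geometry: The Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Coresets allow neurons to be removed from a network with a guarantee that holds for every input. Tukan, Mualem and Maalouf showed that a ReLU layer of rank $r$ and complexity measure $\mu$ has an $\varepsilon$-coreset of size roughly $\mathrm{poly}(r)\,\mu\varepsilon^{-2}\log n$, and they single out low-rank layers as the best case for their method. We determine how far this bound can be improved. For every fixed rank $r\ge3$, the optimal size is
$$\Theta\big(\mu^{1-2/r}\,\varepsilon^{-2(r-1)/(r+2)}\big),$$
and for $r=2$ it is $\Theta(\varepsilon^{-1/2}\log 2\mu)$. The bounds hold jointly in $\mu$ and $\varepsilon$, with no logarithmic gap. The lower bound places many independent instances along a paraboloid. The upper bound combines Dikin ellipsoids with partial coloring, and it has a form that needs no assumption on the weights. For example, a layer of rank three can be pruned to $O(\mu^{1/3}\varepsilon^{-4/5})$ neurons, and in general no further.

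## 1 Introduction and Background

Structured pruning shrinks a trained network by deleting neurons and reweighting those that remain. It is *data-independent* if its guarantee covers all inputs. We ask how many neurons such a guarantee requires.

### 1.1 Coresets for Pruning

**Coresets.** A layer is a multiset $P\subseteq\mathbb R^d$ of $n$ points, one per neuron. Its rank $r$ is the dimension of its span. Let $\phi(t)=\max\{t,0\}$, and for a query $x\in\mathbb R^d$ put
$$F(x)=\sum_{p\in P}\phi(p^Tx),\qquad L(x)=F(x)+F(-x)=\sum_{p\in P}|p^Tx|.$$

**Definition 1 (ReLU coreset).** An $\varepsilon$-coreset is a function $u:P\to[0,\infty)$ such that $F_u(x)=\sum_pu(p)\phi(p^Tx)$ satisfies $|F_u(x)-F(x)|\le\varepsilon F(x)$ for all $x$. Its size is the number of nonzero weights.

Some layers have no small coreset [2, 3]. Size bounds therefore involve the following parameter, which originates in [3].

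**Definition 2 (Complexity measure).** $\mu(P)=\sup F(-x)/F(x)$, over all $x$ with $L(x)>0$.

If $\mu(P)$ is finite, the affine hull of $P$ contains the origin, so $r$ agrees with the affine rank used in [1].

**Known sizes.** Tukan, Mualem and Maalouf [1] obtain size $\tilde O(\mu r^{3.5}d\,\varepsilon^{-2}\log n)$. Munteanu and Omlor [5] obtain $\tilde O(\mu r\varepsilon^{-2})$. In fixed rank, the constructions of Matoušek [7] and Siegel [8] reach additive error $\varepsilon L(x)$ with $O(\varepsilon^{-q})$ terms, where
$$q=\frac{2(r-1)}{r+2}.$$
This exponent is optimal [6]. Since $L\le(1+\mu)F$, they reach relative error $\varepsilon$ with $O((\mu/\varepsilon)^q)$ terms. For $r\ge4$, all these bounds are at least linear in $\mu$.

### 1.2 Our contribution

We find the worst-case coreset size in every fixed rank, up to a constant factor.

| Rank | Best earlier upper bounds | Optimal size |
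|---|---|---|
| $2$ | $O(\mu^{1/2}\varepsilon^{-1/2})$ | $\Theta(\varepsilon^{-1/2}\log2\mu)$ |
| $3$ | $O(\mu^{4/5}\varepsilon^{-4/5})$ | $\Theta(\mu^{1/3}\varepsilon^{-4/5})$ |
| $4$ | $O(\mu\,\varepsilon^{-1})$ | $\Theta(\mu^{1/2}\varepsilon^{-1})$ |
| $r\ge5$ | $\tilde O(\mu\,\varepsilon^{-2})$, $O(\mu^q\varepsilon^{-q})$ | $\Theta(\mu^{1-2/r}\varepsilon^{-q})$ |

Moreover, (i) the lower bound holds **even if negative weights are allowed**, (ii) the upper bound holds **without any assumption on the layer**, in the form $|F_u-F|\le\varepsilon(F+L/\mu)$, and (iii) the **hinge activation needs polynomially more neurons** than ReLU at the same rank and complexity. See Theorems 11 and 12 and Corollary 13.

## 2 Method

### 2.1 Preliminaries

**Notations.** We discard zero points and restrict to the span of $P$, so $d=r$. We write $|x|$ for the Euclidean norm, $\hat x=x/|x|$, and $\mathbb B$ for the unit ball. The letters $c,C$ denote positive constants that depend only on $r$ and may change between occurrences. Put
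$$D=r-1,\qquad \kappa=1-2/r,\qquad H=F+L/\mu .$$
Thus $q=2D/(D+3)$.

The upper bound rests on low-rank approximation of the matrix of activations.

**Definition 3 (Rectangle and cost).** A *rectangle* $R$ consists of finite families $P,X$ in $\mathbb R^r$ with nonnegative weights $w,\nu$. Its matrix is $A(p,x)=\phi(p^Tx)$, with columns $A_x\in L^2(w)$. Its *height*, *mass* and *activation* are
$$\lambda=\max|p^Tx|,\qquad M=w(P)\nu(X),\qquad T=\sum_{p,x}w(p)\nu(x)A(p,x).$$
For real $k>0$, let $\mathrm{err}_k$ be the squared distance in $L^2(w\times\nu)$ from $A$ to the matrices of rank at most $k$. The *cost* of $R$ is
$$\Gamma(R)=\sup_{k>0}\big(k^3\,\mathrm{err}_k^D\big)^{1/(D+3)}.$$
Subrectangles are obtained by restricting $P$ and $X$. A pair $(p,x)$ is *positive* if $p^Tx>0$.

### 2.2 Novelty - Dikin ellipsoids meet partial coloring

The analysis in [1] compares ReLU with the $\ell_1$ loss on the whole layer, which loses a factor $1+\mu$. We make the comparison only on rectangles of small height.

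The hard queries are those on which no neuron is strongly active. After normalization, this means $p^Tx\le\delta$ for a small $\delta$. We then cover both the neurons and the queries by $O(\delta^{-(r-2)/2})$ ellipsoids. One ellipsoid may interact with many on the other side, so we charge each interaction to its denser endpoint. Polarity between the two sides bounds the total charge. This gives a low-rank approximation, which partial coloring converts into a pruning step.

We use three known results.

**Theorem 4 (John–Löwner [14]).** Every origin-symmetric convex body in $\mathbb R^r$ has a linear image $K$ with $r^{-1/2}\mathbb B\subseteq K\subseteq\mathbb B$.

**Theorem 5 (Self-concordant barriers [15, Ch. 2], [16, Ch. 4]).** For every convex body $K\subset\mathbb R^r$ there is a smooth function $\Psi$ on its interior, with positive definite Hessian, for which the following holds. Put $\|e\|_y^2=e^T\nabla^2\Psi(y)e$, and let $E(y,s)=\{z:\|z-y\|_y\le s\}$ be the Dikin ellipsoid. For every interior point $y$:

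1. $E(y,1)\subseteq K$. If $z\in E(y,s)$ and $s<1$, then $(1-s)\|e\|_y\le\|e\|_z\le\|e\|_y/(1-s)$.
2. $|\nabla\Psi(y)^Te|\le C\|e\|_y$ for all $e$, and $\nabla\Psi(y)^T(z-y)\le C$ for all $z\in K$.
3. If $y\pm e\in K$, then $\|e\|_y\le C$.

**Theorem 6 (Partial coloring [17]).** Let $v_1,v_2,\ldots\in\mathbb R^m$ be unit vectors, and let $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le m/16$. Then some $z\in[-1,1]^m$ has $|z^Tv_j|\le c_j$ for all $j$, and has at least $m/2$ coordinates in $\{-1,1\}$.

In [17] there are finitely many constraints and the coordinates come arbitrarily close to $\pm1$. The form above follows by compactness.

### 2.3 Our Pruning Scheme

**Algorithm 1:** $\mathrm{Prune}(P,\mu,m)$, for rank $r\ge3$.

1. Set $u(p):=1$ for all $p\in P$.
2. While $u$ has more than $m$ nonzero weights:
   - Let $Q:=\{u(p)p: u(p)>0\}$.
   - Let $z\in[-1,1]^Q$ be the vector given by Lemma 10 for $Q$ and $\mu$.
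   - Set $u(p):=(1+z_p)u(p)$.
3. Return $u$.

**Overview of Algorithm 1.** ReLU is positively homogeneous, so the current weights can be absorbed into the points. Each round deletes at least an eighth of the remaining neurons. The error bounds grow geometrically from round to round, so the last one dominates. Rank two is treated separately, by one application of Carathéodory's theorem.

### 2.4 Analysis

All proofs are in Appendix A. In Lemmas 7–10, $r\ge3$. The first lemma applies to any rectangle.

**Lemma 7.** Let $R$ be a rectangle.

1. There are successively refined partitions $\mathcal X_0,\mathcal X_1,\ldots$ of $X$ with $|\mathcal X_s|\le C2^{sD}$ and the following property. Each part of $\mathcal X_s$ has a subspace of $L^2(w)$, of dimension at most $r$, within squared distance $C\lambda^2w(P)8^{-s}$ of all its columns.
2. $\Gamma(R)^{D+3}\le C(\lambda^2M)^D$.
3. If disjoint subrectangles $R_i$ cover all positive pairs, then $\Gamma(R)\le\sum_i\Gamma(R_i)$.

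The next two lemmas treat rectangles in which no neuron is strongly active.

**Lemma 8 (Cells).** Let $0<\delta\le1$ and $N=\delta^{-(r-2)/2}$. Let $P,X$ be finite families of unit vectors with $p^Tx\le\delta$ for all pairs, and discard the vectors that are in no positive pair. Both families can be partitioned into cells with numbers $\omega_a>0$ so that the following holds. Write $a\sim b$ for cells on opposite sides that contain a positive pair.

1. If $a\sim b$, then $p^Tx$ varies by at most $\delta/8$ over the pairs from these two cells.
2. On each side, $\sum_a\omega_a\le CN$ and $\sum_a1/\omega_a\le CN$. In particular, there are at most $CN$ cells.
3. Every cell $a$, on either side, satisfies $\sum_{b\sim a}\omega_b\le C/\omega_a$.

**Lemma 9.** In the setting of Lemma 8, let $R$ consist of $n_1$ cells of $X$ and $n_2$ cells of $P$, with total weight at most $1$ on each side. Then
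$$\Gamma(R)^{D+3}\le C\,T^{D-\kappa}\,\delta\,\big(n_1n_2/N^2\big)^{3/r}.$$

The last factor is what removes the logarithms from the next lemma.

**Lemma 10 (One round).** Let $\mu\ge1$, and let $P$ have rank $r$ and $m\ge\mu^\kappa$ points. Some $z\in[-1,1]^P$ has at least $m/8$ coordinates equal to $-1$ and satisfies, for all $x$,
$$\Big|\sum_pz_p\,\phi(p^Tx)\Big|\le C\,(\mu^\kappa/m)^{1/q}\,H(x).$$

For the main results, define $m_2(\mu,\varepsilon)=\varepsilon^{-1/2}\log2\mu$, and $m_r(\mu,\varepsilon)=\mu^{1-2/r}\varepsilon^{-q}$ for $r\ge3$.

**Theorem 11 (Upper bound).** Let $P$ have rank $r\ge2$, and let $\mu\ge1$ and $\varepsilon\in(0,1)$. There is $u:P\to[0,\infty)$ with at most $Cm_r(\mu,\varepsilon)$ nonzero weights such that
$$|F_u(x)-F(x)|\le\varepsilon\big(F(x)+L(x)/\mu\big)\quad\text{for all }x.$$
If $\mu(P)\le\mu$, then $u$ is a $3\varepsilon$-coreset.

**Theorem 12 (Lower bound).** For every $r\ge2$, $\mu\ge1$ and $0<\varepsilon\le c$, there is a layer of rank $r$ with $\mu(P)\le\mu$ whose $\varepsilon$-coresets all have size at least $c\,m_r(\mu,\varepsilon)$. This remains true if $u$ may take negative values.

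**On the constants.** Our constants grow quickly with $r$, and we have not optimized them. The bound of [5] remains preferable when the rank is large. We make no claim about running time.

### 2.5 Extensions

**Weighted input.** Nonnegative output weights can be absorbed into the points. Signed output weights are handled as in [1], by treating the two signs separately. The error is then the sum of the two errors.

**The hinge activation.** The framework of [1] extends to "nice hinge functions" on a restricted set of queries. When all queries are allowed, the ordinary hinge behaves like ReLU of one rank higher.

**Corollary 13.** Let $r\ge2$, $\mu\ge C$ and $0<\varepsilon\le c$. For the activation $\phi(1+t)$, the worst-case $\varepsilon$-coreset size over layers of rank $r$ with $\mu(P)\le\mu$ is
$$\Theta\big(\mu^{1-2/(r+1)}\varepsilon^{-2r/(r+3)}\big).$$

## 3 Related work

**Coresets under the complexity measure.** Sampling bounds for ReLU and related losses appear in [1, 3, 4, 5]. Space lower bounds that are linear in $\mu$, up to logarithms, are known for logistic loss [13] and for cuts in balanced directed graphs [12], which are sums of ReLUs. They use instances whose dimension grows with $\mu$. The impossibility results of [2, 3] isolate single points in convex position. Our lower bound replaces each such point by a grid of neurons and tracks the resulting value of $\mu$.

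**Zonotopes.** $F$ is the support function of $\sum_p[0,p]$. For constant $\mu$, our rate is the known rate for approximation by zonotopes [6, 7, 8]. See [9, 10] for other powers in fixed dimension, and [11] for high dimension. Combining local linearization with discrepancy is the method of [7, 8]. The nets in Lemma 7 come from the polytope approximations of Dudley and of Bronshteyn and Ivanov [18].

**Caps of convex bodies.** Lemma 8 is a two-sided form of the cap covering of Bárány and Larman [19]. Counting small caps through the polar body is an idea of Arya, Arya, da Fonseca and Mount [20]. The error in Theorem 11 is analogous to that of relative approximations for halfspace counting [21]. Yang and Shi [22] study how boundary geometry affects ReLU approximation under weighted constraints on the coefficients.

## 4 Conclusions and Future Work

In every fixed rank, the factor $\mu\varepsilon^{-2}\log n$ of [1] can be lowered to $m_r(\mu,\varepsilon)$ and no further.

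**Future work includes** (i) making the dependence on $r$ polynomial, (ii) finding a practical algorithm that attains the optimal size, and (iii) deciding how much can be gained by retraining the surviving neurons.

## A Proofs of Technical Results

We use the following standard *shell bound*. If $K\subseteq C\mathbb B$ is a convex body and $0<t\le C$, then the points within distance $t$ of $\partial K$ have volume $O(t)$.

### A.1 Proof of Lemma 7

**Claim 1.** Project the queries onto the span of $P$, and apply Theorem 4 to $\mathrm{conv}(\pm P)$ in that span. Without changing any product $p^Tx$, we obtain
$$|p|\le1,\qquad |x|\le\sqrt r\,\lambda.\tag{1}$$
By homogeneity, it suffices to treat $w(P)=1$ and unit queries, and to prove the bound $C8^{-s}$.

Let $g(x)=\sum_{p^Tx>0}w(p)p$. This point maximizes $z^Tx$ over $Z=\sum_pw(p)[0,p]\subseteq\mathbb B$, so $x+g(x)\in\partial(Z+\mathbb B)$. Define $\mathcal X_s$ according to the dyadic cube of side $2^{-s}$ that contains $x+g(x)$. By the shell bound, there are at most $C2^{sD}$ parts.

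Fix a query $y$ in a part. Give the part the subspace of functions $p\mapsto(p^Te)\mathbf 1[p^Ty>0]$, for $e\in\mathbb R^r$. Let $x$ be in the same part, and let $S$ consist of the points for which exactly one of $p^Tx,p^Ty$ is positive. Then
$$\Delta:=(x-y)^T(g(x)-g(y))=\sum_{p\in S}w(p)|p^T(x-y)|\ge0,$$
and
$$|x-y|^2+2\Delta\le|x+g(x)-y-g(y)|^2\le r4^{-s}.$$
On $S$ we have $|p^Tx|\le|p^T(x-y)|\le|x-y|$. Choosing $e=x$ therefore leaves squared error
$$\sum_{p\in S}w(p)(p^Tx)^2\le|x-y|\,\Delta\le C8^{-s}.$$

**Claim 2.** For $k\ge C$, take the largest $s$ with $rC2^{sD}\le k$, and project the columns onto the span of all the subspaces of $\mathcal X_s$. This gives $\mathrm{err}_k\le C\lambda^2Mk^{-3/D}$. For smaller $k$, the zero matrix gives the same bound.

**Claim 3.** Let $\Gamma_i=\Gamma(R_i)$ and $\Gamma_*=\sum_i\Gamma_i$. Subrectangles of cost zero have zero norm and can be ignored. Approximate $R_i$ with rank at most $k\Gamma_i/\Gamma_*$, extend by zero, and add. The sum has rank at most $k$. By disjointness, its squared error is at most
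$$\sum_i\Gamma_i^{1+3/D}(k\Gamma_i/\Gamma_*)^{-3/D}=\Gamma_*^{1+3/D}k^{-3/D}.\qquad\square$$

### A.2 Proof of Lemma 8

Let
$$K=\mathrm{conv}(2X\cup\{0\})+\delta\mathbb B,\qquad K'=\mathrm{conv}(2P\cup\{0\})+\delta\mathbb B.$$
Both lie in $3\mathbb B$, and the slack $9\delta-p^Ty$ is nonnegative on $K'\times K$.

Apply Theorem 5 to $K$, and put $s=10^{-3}$. Choose a maximal family of centers $x_a\in X$ whose ellipsoids $E_a=E(x_a,s)$ are disjoint. For each $x\in X$, the ellipsoid $E(x,s)$ meets some $E_a$. Theorem 5(1) then gives $x\in E(x_a,3s)$. Assign $x$ to such a cell $a$, assigning each center to its own cell, and set
$$\omega_a=\mathrm{vol}(E_a)/\delta^{r/2}.$$
Do the same in $K'$, with centers $p_b$ and ellipsoids $E_b$. By symmetry, it suffices to prove Claims 2 and 3 for cells of $X$.

**Claim 1.** Since $E(y,1)\subseteq K$, a nonnegative affine function on $K$ stays within a factor $1\pm3s$ of its central value on $E(y,3s)$. The same holds in $K'$. So on $E(p_b,3s)\times E(x_a,3s)$, the slack is within a factor $(1\pm3s)^2$ of its value at $(p_b,x_a)$.

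If $a\sim b$, that value is at most $9\delta/(1-3s)^2\le10\delta$. The slack thus varies by at most $120s\delta\le\delta/8$. This proves the claim, and also shows that
$$|p^Ty|\le2\delta\quad\text{for }p\in E_b,\ y\in E_a,\ a\sim b.\tag{2}$$

**Claim 3.** By (2), the disjoint ellipsoids $E_b$ with $b\sim a$ lie in
$$\{p:|p^Te|\le2\delta\text{ for all }e\in E_a-x_a\}.$$
This ellipsoid has volume $C\delta^r/\mathrm{vol}(E_a)$. Dividing by $\delta^{r/2}$ proves the claim.

**Claim 2.** Every cell $a$ has a neighbor $b$. The unit vector $p_b$ satisfies $p_b^Ty\ge-2\delta$ on $E_a$ and $p_b^Ty\le9\delta$ on $K$. Hence $E_a$ lies within distance $11\delta$ of $\partial K$. The shell bound gives $\sum_a\omega_a\le C\delta^{1-r/2}=CN$.

For the reciprocal sum, consider the injective map $g=\delta\nabla\Psi$. By Theorem 5(1), its Jacobian on $E_a$ is at least $c\delta^r/\mathrm{vol}(E_a)^2$. Therefore
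$$\mathrm{vol}(g(E_a))\ge c\,\delta^{r/2}/\omega_a.\tag{3}$$
The body $K$ contains $x_a\pm x_a$ and $x_a+\delta\mathbb B$. By Theorem 5(3) and 5(1), every $y\in E_a$ satisfies
$$\|x_a\|_y\le C,\qquad\|y\|_y\le C,\qquad\|e\|_y\le C|e|/\delta\ \text{ for all }e.$$
Theorem 5(2) now gives a constant $C_1$ such that
$$|g(y)|\le C_1,\qquad|g(y)^Tx_a|\le C_1\delta,\qquad g(y)^Tz\le C_1\delta\ \text{ for all }z\in K.$$
So $g(y)$ lies in the convex body $\{v\in C_1\mathbb B:v^Tz\le C_1\delta\text{ for all }z\in K\}$, while $g(y)+3C_1\delta x_a$ does not. By the shell bound, the disjoint sets $g(E_a)$ have total volume at most $C\delta$. With (3), this gives $\sum_a1/\omega_a\le CN$. $\square$

### A.3 Proof of Lemma 9

Let $B_n$ be the least constant such that every rectangle with at most $n$ vectors on each side satisfies
$$\Gamma^{D+3}\le B_n\,T^{D-\kappa}\lambda^{D+\kappa}M^\kappa.\tag{4}$$
We have $\mathrm{err}_k\le\lambda T$, with $\mathrm{err}_k=0$ for $k\ge n$, and $T\le\lambda M$. Hence $B_n\le n^3$ is finite. We first prove the lemma with an extra factor $B_n$, and then use that version to show $B_n\le C$.

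**Step 1: charging to the denser cell.** Let $\nu_a$ and $w_b$ be the weights of the cells of $R$. By Cauchy–Schwarz and Lemma 8(2),
$$\sum_a\sqrt{\nu_a/\omega_a}\le C\sqrt N,\qquad\sum_b\sqrt{w_b/\omega_b}\le C\sqrt N.\tag{5}$$
Fix $\beta>0$. Charge an adjacent pair $(a,b)$ to $a$ if $w_b/\omega_b\le\beta\nu_a/\omega_a$, and to $b$ otherwise.

The pairs charged to one cell form a subrectangle. These subrectangles $R_i$ are disjoint and cover all positive pairs. By Lemma 8(1), each has height at most $\delta$. By Lemma 8(3), the subrectangle of $a$ has mass at most $C\beta(\nu_a/\omega_a)^2$, and that of $b$ has mass at most $C\beta^{-1}(w_b/\omega_b)^2$.

Put $\sigma=\kappa/(3+\kappa)\in(0,1/4)$. Hölder's inequality and (5) give
$$\sum_iM_i^\sigma\le CN^{2\sigma}\big(\beta^\sigma n_1^{1-4\sigma}+\beta^{-\sigma}n_2^{1-4\sigma}\big).$$
Choose $\beta$ to make the two terms equal. Since $(1-4\sigma)(3+\kappa)=6/r$, we get
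$$\Big(\sum_iM_i^\sigma\Big)^{3+\kappa}\le CN^{2\kappa}(n_1n_2)^{3/r}.$$
Now apply Lemma 7(3), then (4) to each $R_i$, and then Hölder's inequality with $\sum_iT_i=T$:
$$\Gamma(R)^{D+3}\le B_n\delta^{D+\kappa}T^{D-\kappa}\Big(\sum_iM_i^\sigma\Big)^{3+\kappa}\le CB_n\,T^{D-\kappa}\,\delta\,(n_1n_2/N^2)^{3/r}.\tag{6}$$
The last step uses the identity $\delta^{D+\kappa}N^{2\kappa+6/r}=\delta$.

**Step 2: $B_n$ is bounded.** Take any rectangle with at most $n$ vectors on each side and $T>0$. Inequality (4) is invariant under scaling the vectors or the weights. By (1), we may thus assume that all vectors lie in $\mathbb B$, that $\lambda=r^{-1/2}$, and that $w(P)=\nu(X)=1$. Up to a constant factor, the quantity to bound is then $\Gamma^{D+3}/T^{D-\kappa}$.

Drop zero vectors. Replace each $p$ by $\hat p$ with weight $|p|^2w(p)$, and do the same for the queries. This preserves every $\mathrm{err}_k$, and it does not increase $T$ or the total weights. It therefore suffices to bound the ratio for unit vectors with total weight at most $1$ on each side.

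Let $\delta,\xi\in(0,1)$ be constants chosen below. Partition the sphere into $J=J(r,\delta)$ sets of diameter at most $\delta/4$. Call a point or a query *light* if its set has weight at most $\xi$ on its own side.

If $T\ge\delta\xi^2/2$, then Lemma 7(2) bounds the ratio by a constant $C(r,\delta,\xi)$.

Suppose instead that $T<\delta\xi^2/2$. Then $p^Tx\le\delta$ whenever neither vector is light, since otherwise their two sets alone would contribute more than $\delta\xi^2/2$ to $T$. So (6) applies to the subrectangle of non-light vectors, with $n_1n_2\le CN^2$. The remaining pairs form two subrectangles, each of mass at most $J\xi$ and height at most $1$, and we apply (4) to them. Lemma 7(3) gives
$$\Gamma^{D+3}/T^{D-\kappa}\le CB_n\big(\delta+(J\xi)^\kappa\big),$$
where $C$ does not depend on $\delta$ or $\xi$.

Choose $\delta$, and then $\xi$, small enough in terms of $r$. The two cases give $B_n\le\max\{C,B_n/2\}$. Since $B_n$ is finite, $B_n\le C$, and (6) proves the lemma. $\square$

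### A.4 Proof of Lemma 10

Put $G=\mu^\kappa$ and $\eta=(G/m)^{1/q}$, so that $\eta^{2D}=(G/m)^{D+3}$. By Theorem 4, we may assume $|x|\le L(x)\le\sqrt r|x|$. Then $\sum_p|p|\le r^{3/2}$, and $H\ge1/\mu$ on the unit sphere.

The hyperplanes $p^\perp$ divide $\mathbb R^r$ into pointed cones. On each cone, $H$ and all the activations are linear. It therefore suffices to prove the error bound on the finite set $X$ of unit vectors along their extreme rays.

**Step 1: levels and classes.** A query $x\in X$ has *level* $h\in\{0,1,\ldots\}$ if $t\le H(x)<2t$, where $t=2^h/\mu$. A point has *class* $l\in\mathbb Z$ if
$$\theta\le\max_{x\in X}\frac{\hat p^Tx}{H(x)}<2\theta,\qquad\theta=2^lG.$$
Between class $l$ and level $h$ we have $\hat p^Tx\le\delta:=\min\{1,4\theta t\}$. For each pair $(l,h)$, apply Lemma 8 to these unit vectors.

We claim that
$$\sum_{p\text{ of class }l}|p|\le W_l:=C\min\{1,2^{-lr/2}\}.\tag{7}$$
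Consider a point of class $l$ whose maximum is attained at a query $x$ of level $h$. Then $\hat p^Tx\ge\theta t\ge\delta/4$, and in particular $\delta\ge\theta t$. By Lemma 8(1), $\hat p^Ty\ge\delta/8$ for every $y$ in the cell of $x$.

Since $F(y)\le2t$, the points associated in this way with one cell have total norm at most $16t/\delta$. Level $h$ thus accounts for at most $CNt/\delta\le Ct^{1-r/2}\theta^{-r/2}$. Summing over $h$ gives $C\mu^{r/2-1}\theta^{-r/2}=C2^{-lr/2}$. Together with $\sum_p|p|\le r^{3/2}$, this proves (7).

**Step 2: blocks.** Fix $(l,h)$, write $W=W_l$, and give $\hat p$ the weight $w(\hat p)=|p|/W$. Define types as follows.

- A query cell $a$ has type $i$, the least integer $i\ge0$ with $1/\omega_a\le2^i$.
- A point cell $b$ has type $j$, the least integer $j\ge0$ with $w_b/\omega_b\le4^j/N$.

By Lemma 8(2) and (5), there are at most $CN2^{-i}$ query cells of type $i$ and at most $CN2^{-j}$ point cells of type $j$. Together they form the *block* $(l,h,i,j)$. For this block put
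$$I=|l|+h+i+j,\qquad k=c_0m2^{-\alpha I},\qquad\alpha=1/r^2.$$
Choose the constant $c_0$ so that the sum of $3k$ over all quadruples $(l,h,i,j)$ is at most $m/32$.

Call a point of class $l$ *free* if $|p|\le2^{\alpha|l|}W_l/(c_0m)$. By (7), at most $\sum_lc_0m2^{-\alpha|l|}\le m/2$ points are not free. We set $z_p=0$ on them. From now on, vectors are indexed by the free points.

For a query $x$ of the block, let $v(x)$ have coordinate $\phi(p^Tx)/t$ at each free point of the block, and zero elsewhere. This is the image of $A_x$ under the linear map $f\mapsto(|p|f(\hat p)/t)_p$. As a map from $L^2(w)$ to Euclidean space, it has squared norm at most
$$C2^{\alpha I}\,W^2/(mt^2).\tag{8}$$

**Step 3: one subspace for each block.** For any probability weights $\nu$ on the queries of the block, $T\le2t/W$. Lemma 9 gives $\mathrm{err}_k\le V$, where
$$V^D=Ck^{-3}(t/W)^{D-\kappa}\,\theta t\,2^{-3(i+j)/r}.$$
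Consider the self-adjoint operators $S$ on $L^2(w)$ with eigenvalues in $[0,1]$ and trace at most $k$. They form a compact convex set. For each $\nu$, some orthogonal projection in this set satisfies
$$\sum_x\nu(x)\langle A_x,A_x-SA_x\rangle\le V.$$
By the minimax theorem, a single $S$ satisfies $\langle A_x,A_x-SA_x\rangle\le V$ for all $x$ in the block. Its eigenvectors with eigenvalue above $1/2$ span a space of dimension at most $2k$. Every $A_x$ is within squared distance $2V$ of this space.

Let $U$ be the image of this space under the map of Step 2. By (8),
$$\mathrm{dist}(v(x),U)^{2D}\le C\,2^{\alpha I(D+3)}\,m^{-(D+3)}\,\big(W^{D+\kappa}\theta\big)\,t^{1-D-\kappa}\,2^{-3(i+j)/r}.$$
By (7), $W^{D+\kappa}\theta\le C2^{-|l|}G$. Since $D-1+\kappa=\kappa(D+2)\ge1$, we also have $t^{1-D-\kappa}\le2^{-h}G^{D+2}$. Finally, $\alpha(D+3)\le2/r$. The right side is therefore at most $C2^{-I/r}\eta^{2D}$, and so
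$$\mathrm{dist}(v(x),U)\le\rho:=C\eta\,2^{-\alpha I/2}.\tag{9}$$

**Step 4: chaining within a block.** On a query cell $a$, the vector $v(x)$ is supported on the adjacent point cells of type $j$. By Lemma 8(3), these cells have total weight at most $C2^i4^j/N$. With $a$ they form a rectangle of height at most $\delta\le4\theta t$.

Apply Lemma 7(1) to each such rectangle, and then the map of Step 2. We obtain successively refined partitions of the queries of the block. Partition $s$ has at most $CN2^{sD}$ parts. Each part has a subspace of dimension at most $r$ within squared distance
$$C\,8^I\,\frac{\theta^2}{mN}\,8^{-s}$$
of all its vectors $v(x)$.

Both $\theta$ and $N=\max\{1,(2^{l+h+2})^{-(r-2)/2}G\}$ are within a factor $2^{C(I+1)}$ of $G$. Also $\eta^2=(G/m)^{1+3/D}$. Set
$$s_0=\lceil D^{-1}\log_2(m/G)\rceil+C'(I+1),$$
with a large integer constant $C'$. Then for every integer $g\ge0$, partition $s_0+g$ has at most $2^{C(I+g+1)}m$ parts. The nearest point $v_g(x)$ in the subspace of the part of $x$ satisfies $|v(x)-v_g(x)|\le2^{-g}\rho$.

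Let $\Pi$ be the projection onto $U^\perp$. For $z\perp U$,
$$z^Tv(x)=z^T\Pi v_0(x)+\sum_{g\ge1}z^T\big(v_g(x)-v_{g-1}(x)\big).\tag{10}$$
The vector in term $g$ has norm at most $3\cdot2^{-g}\rho$; for $g=0$ this uses (9). Since the partitions refine each other, this vector lies in a subspace of dimension at most $2r$ that depends only on the part of $x$ in partition $s_0+g$.

**Step 5: coloring.** For every block, impose two kinds of constraints.

- Require $z^Te=0$ for each $e$ in an orthonormal basis of $U$.
- Require $|z^Te|\le C''\sqrt{I+g+1}$ for each $e$ in an orthonormal basis of each subspace that occurs in term $g$ of (10).

The first kind contributes at most $2k$ to the sum in Theorem 6. For a large enough constant $C''$, the second kind contributes at most $k$. The total over all blocks is at most $m/32$, and there are at least $m/2$ free points. Theorem 6 thus gives a feasible $z$ with at least $m/4$ coordinates in $\{-1,1\}$. Replacing $z$ by $-z$ if needed, at least $m/8$ coordinates equal $-1$.

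By (10), $|z^Tv(x)|\le C\rho\sqrt{I+1}$ in every block. Every positive pair lies in exactly one block. For a query of level $h$, we conclude that
$$\Big|\sum_pz_p\phi(p^Tx)\Big|\le Ct\eta\sum_{l,i,j}2^{-\alpha I/2}\sqrt{I+1}\le C\eta H(x).\qquad\square$$

### A.5 Proof of Theorem 11

**Rank $r\ge3$.** Run Algorithm 1 with $m=C\mu^\kappa\varepsilon^{-q}$. Let $\eta_i$ be the coefficient of $H$ in Lemma 10 in round $i$. The size shrinks by a factor $7/8$ or better in each round, so $\sum_i\eta_i\le\varepsilon/10$ when $C$ is large.

Round $i$ changes the current $F$ by at most $\eta_iH$. It changes $L(x)$ by at most $\eta_i(H(x)+H(-x))\le3\eta_iL(x)$. Hence the rank is preserved, and $H$ grows by a factor of at most $1+4\eta_i$. In terms of the original $H$, the total error is at most $e^{0.4}(\varepsilon/10)H\le\varepsilon H$.

**Rank two.** Normalize so that $|x|\le L(x)\le\sqrt2|x|$. By homogeneity, it suffices to treat the four sides of $[-1,1]^2$. On each side, $F$ is a convex function $f$ of one variable, with $f,|f'|\le C$ and $H\ge f+1/\mu$.

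On either side of a minimizer, both $f+1/\mu$ and $|f'|+1/\mu$ are monotone, with values in $[1/\mu,C]$. Put $\gamma=\sqrt{\varepsilon/2}$. We can therefore cut the side into $O(\gamma^{-1}\log2\mu)$ intervals of length at most $\gamma$, in whose interiors both quantities vary by a factor of at most $1+\gamma$.

Require $F_u$ to have the same values and one-sided derivatives as $F$ at all endpoints. These are $O(\gamma^{-1}\log2\mu)$ linear equations, and $u\equiv1$ solves them. By Carathéodory's theorem for cones, they have a nonnegative solution with at most that many nonzero weights.

On an interval of length $\ell$, both convex functions have slopes between the two endpoint slopes. They therefore differ by at most
$$\ell\cdot\mathrm{osc}(f')\le\gamma\ell\,(\min|f'|+1/\mu)\le\gamma\,(\mathrm{osc}(f)+\gamma/\mu)\le2\gamma^2\min(f+1/\mu)\le\varepsilon H,$$
where $\mathrm{osc}$ denotes oscillation over the interior of the interval.

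Finally, in any rank, $\mu(P)\le\mu$ implies $L\le(1+\mu)F$, and hence $H\le3F$. $\square$

### A.6 Proof of Theorem 12

We identify points with linear forms in the query.

**The layer for $r\ge3$.** Write $x=(y,s,\tau)\in\mathbb R^{r-2}\times\mathbb R\times\mathbb R$. Fix positive integers $J$ and $k$. For $j\in\{1,\ldots,J\}^{r-2}$, put $y_j=4rj$. For each $j$, each $a\in\{0,\ldots,k-1\}^{r-2}$ and each $b\in\{0,\ldots,k-1\}$, include the form whose restriction to $\tau=1$ is the affine function
$$\ell_{jab}(y,s)=s+|y|^2-|y-y_j|^2+\frac{a^T(y-y_j)-b}{k}.$$
Also include $2r$ *balancing* forms: $\pm k^D$ times each coordinate of $(y/J,\,s/J^2,\,\tau)$. The layer has rank $r$.

Let $\|x\|_*=\|y\|_1/J+|s|/J^2+|\tau|$. The balancing forms give $F(x)\ge k^D\|x\|_*$. Each of the other $J^{r-2}k^D$ forms is at most $CJ^2\|x\|_*$ in absolute value. Hence
$$\mu(P)\le C_0J^r$$
for a constant $C_0$.

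**Isolating one group.** Define *window* $j$ by
$$\tau=1,\qquad y'=y-y_j\in[0,1]^{r-2},\qquad s'=s+|y|^2-|y'|^2\in[-r,r].$$
In this window, $\ell_{jab}=s'+(a^Ty'-b)/k$. For $i\ne j$ we have $\rho=|y-y_i|\ge3r$, and so
$$\ell_{iab}\le2r-\rho^2+\sqrt r\,\rho<0.$$
Also $s<0$ and $\|x\|_*\le C$. Thus $F\le Ck^D$ in the window, and the balancing activations are affine in $s$ there.

**Half of each group survives.** Let $u$ be an $\varepsilon$-coreset with real weights, and put $c_{ab}=u(\ell_{jab})-1$. Let $\Lambda(t)=\max\{1/4-|t|,0\}$ and
$$\Phi(t,y')=\sum_{a,b}c_{ab}\,\Lambda(t+a^Ty'-b).$$
For $|s'|\le r-1$, the second difference of $F_u-F$ in $s$, with step $1/(4k)$, equals $\Phi(ks',y')/k$. Also $\Phi(t,y')=0$ for $|t|>(r-1)k$. It follows that $|\Phi|\le C\varepsilon k^{D+1}$, and
$$\int_{[0,1]^{r-2}}\int_{\mathbb R}\Phi^2\,dt\,dy'\le C\varepsilon^2k^{2D+3}.$$The Fourier transform of $\Lambda$ is $(\sin(\pi\xi/4)/(\pi\xi))^2$, which is bounded away from zero on $[1,2]$. By Plancherel's theorem in $t$, the same integral is at least
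$$c\int_1^2\int_{[0,1/\xi]^{r-2}}\Big|\sum_{a,b}c_{ab}\,e^{2\pi\mathrm i\xi(a^Ty'-b)}\Big|^2dy'\,d\xi\ \ge\ c\sum_{a,b}c_{ab}^2.$$
The last inequality uses orthogonality of exponentials, first in $y'$ and then in $\xi$.

Take $k=\lfloor c\,\varepsilon^{-2/(D+3)}\rfloor$ with $c$ small; this is positive when $\varepsilon$ is small enough. Then $\sum c_{ab}^2\le k^D/2$. Each deleted neuron contributes $1$ to this sum. So the coreset keeps at least $k^D/2$ neurons in each of the $J^{r-2}$ groups.

If $\mu\ge C_0$, choose $J=\lfloor(\mu/C_0)^{1/r}\rfloor$. The size is at least $c\mu^{1-2/r}\varepsilon^{-q}$.

If $\mu<C_0$, take $J=1$ and add $-p$ for every point $p$, which makes $\mu(P)=1$. The bound $F\le Ck^D$ still holds in the window. The same argument applies with $c_{ab}=u(\ell_{jab})+u(-\ell_{jab})-2$.

**Rank two.** Let $\gamma=C_2\sqrt\varepsilon\le1$ and $b_i=(1+\gamma)^i$ for $0\le i\le J$. Use the forms $b_i(s-b_i\tau)$, together with $\pm s/\gamma$ and $\pm\tau/\gamma$. Summing a geometric series gives $\mu(P)\le C_0b_J^2$.

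On $\tau=1$, the interval $|s-b_i|\le\gamma b_i/2$ has no other breakpoint in its interior, and $F\le Cb_i^2/\gamma$ on it. If neuron $i$ is deleted, the second difference at $b_i$ gives
$$\gamma b_i^2/2\le C\varepsilon b_i^2/\gamma.$$
This is false for large $C_2$, so all $J+1$ neurons survive.

For $\mu\ge2C_0$, choose $J=\lfloor\ln(\mu/C_0)/(2\gamma)\rfloor$. For smaller $\mu$, choose $J=\lfloor1/\gamma\rfloor$ and symmetrize as above. Then $F\le C/\gamma$ on these intervals, and each pair $\pm p$ keeps a neuron. In both cases the size is at least $c\,\varepsilon^{-1/2}\log2\mu$. $\square$

### A.7 Proof of Corollary 13

**Upper bound.** Let $F'(x)=\sum_p\phi(1+p^Tx)$, so that $F'\ge F$. Then
$$\sum_p|1+p^Tx|\le F'(x)+F(-x)\le(1+\mu)F'(x).$$
Apply Theorem 11 with accuracy $\varepsilon/3$ to the points $(p,1)$, which have rank $r+1$, and evaluate at the queries $(x,1)$.

**Lower bound.** Take the affine functions $\ell_{jab}$ from the construction of rank $r+1$. View them as functions on $\mathbb R^r$ in the coordinates $(y/J,s/J^2)$. The windows then lie in $C\mathbb B$. Each $\ell_{jab}/J^2$ has bounded coefficients, with coefficient $1$ on the last coordinate. So at a point $o=(0,C)$, all of them satisfy $J^2\le\ell_{jab}(o)\le C'J^2$.

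Define $p_{jab}$ by
$$1+p_{jab}^Tx=\ell_{jab}(o+x)/\ell_{jab}(o).$$
Then $|p_{jab}|\le C$. Let $P$ contain $J^2$ copies of each $p_{jab}$, and $k^r$ copies of each vector $\pm c\,e_i$, where $e_1,\ldots,e_r$ is the standard basis. Choose $c$ so that the hinge activations of the latter vectors are affine on all the translated windows.

As before, $\mu(P)\le CJ^{r+1}$, and $F'\le Ck^r$ on each window. In the second difference, $c_{ab}$ is now the total weight on the copies of $p_{jab}$, minus $J^2$, divided by $\ell_{jab}(o)$. If every copy is deleted, then $|c_{ab}|\ge1/C'$.

The argument of Section A.6 therefore forces $J^{r-1}k^r/2$ neurons to survive when $k=\lfloor c\,\varepsilon^{-2/(r+3)}\rfloor$. Taking $J=\lfloor(\mu/C)^{1/(r+1)}\rfloor$ completes the proof. $\square$
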